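# On the Exact Threshold for Near-Optimality of Local Policies in Long-Run Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when $N$ cooperating agents, each of which sees only its own states, can match a central controller in long-run average reward. We consider smooth, controllable mean-field models whose optimum is a nondegenerate steady state, possibly an unstable one. If the optimal decision rule is randomised, the answer is given by an index $\kappa^*$, defined through a single-agent problem that does not involve $N$. When $\kappa^*<1$, a local policy that remembers a bounded number of its own steps is within $\mathcal O(1/N)$ of the centralised optimum. When $\kappa^*>1$, every local policy loses $\Omega(1/\log N)$, even with unlimited memory, different roles for different agents, and shared randomness. We compute $\kappa^*$ explicitly for a two-state family. If the optimal rule is deterministic, we also allow each agent to communicate with $k\ge0$ others per step. With $\rho$ the spectral radius of the dynamics at the optimum, the loss is $\mathcal O(1/N)$ for $\rho<1$, it is $N^{-1/2+\log\rho/\log(k+1)+o(1)}$ for $1<\rho<\sqrt{k+1}$, and it is $\Omega(1/\log N)$ for $\rho>\sqrt{k+1}$.

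## 1 Introduction

Many large systems work best at an operating point that they cannot hold unaided. In a road network or a random-access channel run close to capacity, a small excess of congestion feeds itself unless someone reacts. A central controller sees the distribution of states and can correct such deviations. Gathering that distribution is slow and costly, so cooperative multi-agent reinforcement learning (MARL) usually looks for *local* policies, under which each agent acts on its own observations.

Mondal, Aggarwal and Ukkusuri (2022) proved that local policies are within $\mathcal O(1/\sqrt N)$ of the optimum in discounted mean-field models. Their agents replay a trajectory computed by mean-field control (MFC). The guarantee requires $\gamma S_P<1$, where $\gamma$ is the discount factor and $S_P>1$ bounds the growth of an error in one step. It therefore says nothing about long horizons.

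One might expect local policies to fail whenever the optimum is unstable, because no agent can detect a population fluctuation of order $1/\sqrt N$. This is not so. A fluctuation of size $\delta$ shifts the law of every agent's history by order $\delta$. If actions depend on that history, the average action also shifts by order $\delta$. The population thus applies linear feedback, although none of its members knows the sign of the error. The gain of this feedback is limited, and we identify when it is enough.

### 1.1 Our Contribution

We compare the best centralised policy with the best policy in which each agent communicates with at most $k$ others per step. Local policies are the case $k=0$. The criterion is the long-run average reward.

| Optimal rule | Condition | Optimality gap |
|---|---|---|
| randomised, $k=0$ | $\kappa^*<1$ | $\mathcal O(1/N)$ |
| randomised, $k=0$ | $\kappa^*>1$ | $\Omega(1/\log N)$ |
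| deterministic | $\rho<1$ | $\mathcal O(1/N)$ |
| deterministic | $1<\rho<\sqrt{k+1}$ | $N^{-1/2+\log\rho/\log(k+1)+o(1)}$ |
| deterministic | $\rho>\sqrt{k+1}$ | $\Omega(1/\log N)$ |

The first two rows are our main result (Theorem 1). On one side of the threshold, $\mathcal O(1/\epsilon)$ agents suffice for a gap of $\epsilon$. On the other side, $e^{\Omega(1/\epsilon)}$ agents are necessary. Theorem 2 evaluates the index in a family of examples, and Theorem 3 gives the last three rows. The lower bounds hold for every model that meets the assumptions, and they place no regularity or symmetry condition on the policies.

### 1.2 Related Works

**Local Policies under Discounting:** Convergence to the MFC limit goes back to Gast and Gaujal (2011). Arabneydi and Aghdam (2020) and Mondal et al. (2022) give local policies with gap $\mathcal O(1/\sqrt N)$. Motte and Pham (2022) bound the mean-field approximation error for every $\gamma<1$, with an exponent that vanishes as $\gamma\to1$ unless the dynamics are non-expansive. Cui et al. (2023) treat partial observations, and Jackson and Lacker (2023) treat convex finite-horizon problems. Anand, Karmarkar and Qu (2024) let each agent sample $k$ others and obtain a gap that vanishes as $k$ grows.

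**Average Reward:** Bäuerle (2021) studies the limiting average-reward problem. Bayraktar and Kara (2023) prove convergence of the $N$-agent values under a bound on the Lipschitz constant of the dynamics. Hong et al. (2026) obtain an $\mathcal O(1/N)$ gap for centrally controlled weakly coupled systems. The preprint arXiv:2612.45336 studies long-time stabilisation of swarms by feedback on an estimate of the population density. We know of no published criterion that separates success from failure of local policies at an unstable optimum.

**Control with Limited Information:** Theorem 1 is similar in spirit to the data-rate theorem (Nair and Evans, 2004), but it concerns many noisy observers that cannot pool their observations. Our construction borrows from delayed feedback (Pyragas, 1992), act-and-wait control (Insperger, 2006) and likelihood-ratio derivatives (Glynn, 1990). The threshold $\rho^2=k+1$ comes from the same second-moment comparison as the threshold of Kesten and Stigum (1966).

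## 2 Model for Cooperative MARL

The state space $\mathcal X$, with $|\mathcal X|\ge2$, and the action space $\mathcal U$ are finite. Put $\mathcal Z=\mathcal X\times\mathcal U$. Agent $i$ has the state-action pair $z_t^i=(x_t^i,u_t^i)$ at time $t$. Let $\theta_t\in\mathcal P(\mathcal Z)$ be the empirical distribution of these pairs, and let $\mu_t$ be its state marginal. Agent $i$ earns $r(z_t^i,\theta_t)$, and the agents move independently according to
$$x_{t+1}^i\sim P(z_t^i,\theta_t).$$
The initial states are fixed and arbitrary. In the model of Mondal et al. (2022), $r$ and $P$ depend on $\theta_t$ through its two marginals.

Every policy may depend on $N$, the time, the agent's identity and a random seed. The seed is independent of the transition noise and supplies both private and shared randomness. Rewards are not observed during execution.

- In a *centralised* policy, actions may depend on all past and present states.
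- In a *$k$-local* policy, the time and the seed determine a directed graph on the agents with in-degrees and out-degrees at most $k$. At time $t$, agent $i$ observes $x_t^i$ and learns everything that its in-neighbours knew at time $t-1$. Its action may depend on everything it knows.
- A *local* policy is a $0$-local policy.

Let $R(\theta)=\sum_z\theta(z)r(z,\theta)$. The value of a policy is $\liminf_{T}\frac1T\sum_{t<T}\mathbb E R(\theta_t)$. The optimality gap $\Delta_k(N)$ is the supremum of the value over centralised policies minus its supremum over $k$-local policies.

We write $|\cdot|$ for the $\ell_1$ norm. For kernels we also take the maximum over $z$. The positive constants $c,C$ never depend on $N$, the time or the competing policy.

## 3 The Mean-Field Control (MFC) Framework

A *decision rule* is a map $\pi:\mathcal X\to\mathcal P(\mathcal U)$. Write $(\mu\otimes\pi)(x,u)=\mu(x)\pi(u|x)$. An infinite population that uses $\pi$ moves from $\mu$ to
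$$F_\pi(\mu)=F(\mu\otimes\pi),\qquad F(\theta)=\sum_z\theta(z)P(z,\theta).$$

Fix a steady state $\theta^*=\mu^*\otimes\pi^*$, so that $F(\theta^*)=\mu^*$. Suppose that $P$ is positive and differentiable there. Put $P^*=P(\cdot,\theta^*)$, and let $\dot P[\delta]$ be the derivative of $P$ at $\theta^*$ in a zero-sum direction $\delta\in\mathbb R^{\mathcal Z}$. The derivative of $F$ is
$$\dot F\delta=\sum_z\delta(z)P^*(z)+\sum_z\theta^*(z)\dot P[\delta](z).$$

Let $\mathbb T$ be the space of zero-sum vectors in $\mathbb R^{\mathcal X}$. Let $\mathbb V$ be the space of vectors in $\mathbb R^{\mathcal Z}$ that vanish outside the support of $\theta^*$ and have zero state marginal. The Jacobian of $F_{\pi^*}$ at $\mu^*$ is $Av=\dot F(v\otimes\pi^*)$, $v\in\mathbb T$. We denote its spectral radius by $\rho$.

**Designing Local Policies:** A *calibrated policy* $\sigma$ is the law of a single-agent process $(z_t)_{t\ge0}$ such that

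- $z_t\sim\theta^*$ for every $t$, and
- given $z_0,\dots,z_t$, the next state has law $P^*(z_t)$.

An agent executes $\sigma$ by drawing $u_t$ from its conditional law given the history. The memoryless rule $\pi^*$ is calibrated, and so is any mixture of calibrated policies. All calibrated policies keep an unperturbed infinite population at $\theta^*$. They differ in how they respond to perturbations.

Suppose that the initial distribution is perturbed in the direction $v\in\mathbb T$, and that $\theta_s$ is perturbed in the direction $\delta_s$. The derivative of the log-likelihood of an agent's history is
$$M_t=\frac{v(x_0)}{\mu^*(x_0)}+\sum_{s<t}\psi[\delta_s](z_s,x_{s+1}),\qquad \psi[\delta](z,x')=\frac{\dot P[\delta](z)(x')}{P^*(z)(x')}.\tag{1}$$
The part of the response that is due to memory is
$$a_t^\sigma(M_t)=\mathbb E^\sigma\big[M_t\,(e_{z_t}-e_{x_t}\otimes\pi^*)\big]\in\mathbb V,$$
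where $e_z$ and $e_x$ are unit vectors. It vanishes for $\sigma=\pi^*$. If a fraction $\kappa$ of the agents follows $\sigma$ and the rest follow $\pi^*$, the perturbation evolves by
$$v_0=v,\qquad \delta_t=v_t\otimes\pi^*+\kappa\,a_t^\sigma(M_t),\qquad v_{t+1}=\dot F\delta_t.\tag{2}$$

This recursion makes sense for every $\kappa>0$. We call $v$ *$\kappa$-cancellable* if some calibrated $\sigma$ gives $v_T=0$ for some $T$. Mixing $\sigma$ with $\pi^*$ shows that the property persists as $\kappa$ increases. The *locality index* is
$$\kappa^*=\inf\{\kappa>0:\ \text{every } v\in\mathbb T\text{ is }\kappa\text{-cancellable}\}.$$
It is the fraction of the population that must use memory in order to remove an arbitrary perturbation. It depends only on $\theta^*$, $P^*$ and $\dot P$.

## 4 Main Result

We begin with the assumptions.

**Assumption 1.** The functions $r$ and $P$ are $C^2$ in $\theta$, and all entries of $P$ are at least some $p_{\min}>0$.

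Let $g^*=R(\theta^*)$, and let $\alpha(\theta)$ be the restriction of $\theta$ to the complement of the support of $\theta^*$.

**Assumption 2.** There is a $C^2$ function $h$ on $\mathcal P(\mathcal X)$ such that, for every $\theta$ with state marginal $\mu$,
$$\mathcal D(\theta):=g^*-R(\theta)-h(F(\theta))+h(\mu)\ \ge\ c\big(|\theta-\theta^*|^2+|\alpha(\theta)|\big).$$

This is a form of strict dissipativity (Angeli, Amrit and Rawlings, 2012). It says that $\theta^*$ is the unique optimal regime and is nondegenerate. It does not require $\theta^*$ to be stable.

**Assumption 3.** For some rule $\pi^\circ$, all orbits of $F_{\pi^\circ}$ converge to a point $\mu^\circ$, where the Jacobian has spectral radius less than $1$. Some finite sequence of rules takes $\mu^\circ$ to $\mu^*$.

The rule $\pi^\circ$ may be very costly. It is used only to reach $\mu^*$ initially and to return after rare large fluctuations.

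**Assumption 4.** In each of the systems
$$v_{t+1}=\dot F(v_t\otimes\pi^*+w_t),\qquad v_{t+1}=\sum_z(v_t\otimes\pi^*+w_t)(z)P^*(z),$$
every $v_0\in\mathbb T$ can be steered to $0$ by controls $w_t\in\mathbb V$.

These are the linearised dynamics with and without the interaction. If $\pi^*$ randomises in at least one state, Kalman's rank condition shows that Assumption 4 holds for generic $(P^*,\dot P)$. By standard linear control theory, $|\mathcal X|-1$ steps suffice, and there is a linear map $G:\mathbb T\to\mathbb V$ for which $A+\dot FG$ is nilpotent.

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(a) If $\kappa^*<1$, then $\Delta_0(N)\le C/N$. This is attained by a local policy that is common to all agents and uses only a clock and a bounded number of the agent's own past steps.*

*(b) If $\kappa^*>1$, then $\Delta_0(N)\ge c/\log N$ for all large $N$.*

The proof is in Appendix A. Away from the critical value, there is no rate between $1/N$ and $1/\log N$. The index is always finite, and it is zero when $\rho<1$.

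The proof bounds the regret at every horizon. Summation by parts therefore transfers the result to the discounted value multiplied by $1-\gamma$. That gap is at most $C(1/N+1-\gamma)$ in case (a), and at least $c/\log N-C(1-\gamma)$ in case (b).

## 5 The Index in a Special Case

Let $\mathcal X=\mathcal U=\{0,1\}$. Here $\mu$ denotes the fraction of agents in state $1$, and $\nu$ the fraction taking action $1$. Suppose that every agent moves to state $1$ with probability $f(\mu,\nu)$ and that $\theta^*$ is uniform. At $(\frac12,\frac12)$, let $f=\frac12$, $\partial_\mu f=\rho>1$ and $\partial_\nu f=\beta>0$. For independent fair signs $\xi_j$, define
$$B(\lambda)=\mathbb E\Big|\sum_{j\ge1}\lambda^{-j}\xi_j\Big|.$$

**Theorem 2.** *In this family,*
$$\kappa^*=\sup_{\lambda>1}\frac{\rho-\lambda}{\beta B(\lambda)}.$$
*In particular, $\kappa^*=\rho^2/(4\beta)$ when $\rho\ge4$.*

The proof is in Appendix B. As an example, take
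$$f=\tfrac12+\tfrac\nu2\tanh\big(4\rho(\mu-\tfrac12)+4\beta(\nu-\tfrac12)\big),\qquad r=-\|\theta-\theta^*\|_2^2.$$
Assumptions 1–4 hold with $h=0$ and with $\pi^\circ$ the rule that always plays $0$. For $\rho\ge4$, the gap is $\mathcal O(1/N)$ if $\rho^2<4\beta$ and $\Omega(1/\log N)$ if $\rho^2>4\beta$.

This example also shows that the order in Theorem 1(b) cannot be improved in general. One step of $\pi^\circ$ resets the error to order $N^{-1/2}$. After it, $\pi^*$ can be played for $c\log N$ steps at negligible cost.

## 6 Deterministic Optimal Rules and Limited Communication

If $\pi^*$ is deterministic, then $\mathbb V=\{0\}$ and every correction has a first-order cost. Assumption 4 is replaced by the following.

**Assumption 5.** The rule $\pi^*$ is deterministic, and $A$ has no eigenvalue of modulus $1$. For some $H$, every $\mu$ near $\mu^*$ is taken to $\mu^*$ by $H$ rules that lie within $C|\mu-\mu^*|$ of $\pi^*$.

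**Theorem 3.** *Let Assumptions 1–3 and 5 hold, and fix $k\ge0$.*

*(a) If $\rho<1$, then $\Delta_k(N)\le C/N$.*

*(b) If $1<\rho<\sqrt{k+1}$, then $\Delta_k(N)=N^{-\frac12+\frac{\log\rho}{\log(k+1)}+o(1)}$.*

*(c) If $\rho>\sqrt{k+1}$, then $\Delta_k(N)\ge c/\log N$ for all large $N$.*

The proof is in Appendix C. In $s$ steps an agent can collect $(k+1)^s$ samples, which reduces its statistical error by the factor $(k+1)^{s/2}$. In the same time a fluctuation grows by the factor $\rho^s$. The threshold compares these two rates.

Every $\rho>1$ occurs. In the notation of Section 5, take $r=-(\mu-\frac12)^2-u$, and let the probability of state $1$ be
$$\tfrac12+\tfrac{1-\nu}2\tanh\big(2\rho(\mu-\tfrac12)+\theta(1,1)-\theta(0,1)\big).$$
The assumptions hold with $h=0$ and $H=1$, where $\pi^*$ always plays $0$ and $\pi^\circ$ always plays $1$.

## 7 Roadmap of the Proof

Theorem 1(a) follows by cancelling directions one at a time. For Theorem 1(b), suppose that an arbitrary local policy keeps the population near $\theta^*$ for $C\log N$ steps. We show that every $v$ is then $\kappa$-cancellable, for a prescribed $\kappa>1$.

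- The empirical distribution stays close to the law of one randomly chosen agent driven by the realised transition kernels (Lemma 3). That law is close to a calibrated policy.
- A bounded change of measure injects the perturbation $v$ at scale $N^{-1/2}$, and the population must still stay near $\theta^*$ (Lemma 4). The difference of the two trajectories approximately solves (2) with $\kappa=1$.
- The Fisher information $\mathbb EM_t^2$ never decreases and is at most polynomial in $N$. It must therefore be almost constant during some block of steps. Over that block, the approximate solution can be tapered to zero.
- An extra mass $\kappa-1$ of agents can produce any response that is small relative to $\|M_t\|_2$ (Lemma 5). These agents turn the approximate solution into an exact one (Lemma 6).

## 8 Algorithm to Obtain a Near-Optimal Local Policy

Running a calibrated policy for $T$ steps in an infinite population defines a map $\Phi:\mu_0\mapsto\mu_T$ that fixes $\mu^*$. Differentiating the path probabilities gives $\delta_t=\mathbb E^\sigma[M_te_{z_t}]$, which is (2) with $\kappa=1$. Hence the Jacobian of $\Phi$ at $\mu^*$ is $v\mapsto v_T$.

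**Algorithm 1 (Construction, for $\kappa^*<1$).**

1. Start with the empty policy $\sigma$ and with $J=\mathrm{Id}$.
2. Choose $v\ne0$ in the range of $J$, and a calibrated policy and horizon that $1$-cancel $v$. Let $J'$ be its Jacobian.
3. Append this policy to $\sigma$, started with empty memory. Set $J\leftarrow J'J$.
4. If $J\neq0$, return to step 2.

The rank of $J$ drops in each round. After at most $|\mathcal X|-1$ rounds we obtain a calibrated policy of some length $T$ with zero Jacobian. For a given horizon, step 2 is a finite system of polynomial equations and inequalities that does not involve $N$.

Whenever the Jacobian has norm at most $1/4$, there is $r_0>0$ such that $\Phi$ at least halves the distance to $\mu^*$ on the ball of radius $r_0$.

**Algorithm 2 (Decentralised execution).** Each agent repeats the following epoch, using private randomness.

1. Play $\pi^\circ$ for a fixed number of steps, and then the sequence in Assumption 3. Choose the number of steps so that every mean-field trajectory ends within $r_0/2$ of $\mu^*$.
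2. Repeat $N$ times: clear the memory and run $\sigma$ for $T$ steps.

## 9 Conclusions

At a nondegenerate steady optimum, the long-run loss of local policies is either $\mathcal O(1/N)$ or $\Omega(1/\log N)$, apart from critical cases. First-order data at the optimum decide which. For a deterministic optimal rule, a constant number of contacts restores a polynomial rate once $k+1>\rho^2$. We have not treated the critical cases, optima that are not steady states, or the efficient computation of $\kappa^*$ in general.

## Appendix A. Proof of Theorem 1

The lemmas below are proved in Appendices D–G. Assumptions 1–3 are in force throughout.

### A.1 Regret Lemmas

**Lemma 1.** *For every policy and every $m$,*
$$\Big|\sum_{t<m}\big(g^*-\mathbb ER(\theta_t)\big)-\sum_{t<m}\mathbb E\mathcal D(\theta_t)\Big|\le C(1+m/N).$$

**Lemma 2.** *If a calibrated policy of finite length has a Jacobian of norm at most $1/4$, then Algorithm 2 satisfies $\sum_{t<m}\mathbb E\mathcal D(\theta_t)\le C(1+m/N)$. Under Assumption 4, some centralised policy satisfies this bound whatever the value of $\kappa^*$.*

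### A.2 Large Population Approximation Lemmas

Fix a $k$-local policy and put $b=k+1$. A *window* is obtained by choosing a time $t_0\ge1$, conditioning on the seed and on everything before $t_0$, and renumbering $t_0$ as $0$. In a window, the states $x_0^i$ are independent, with all probabilities at least $p_{\min}$. Actions are deterministic functions of states. Let $\mathcal F_t$ be generated by the states up to time $t$.

For a deterministic sequence of kernels $\mathbf P=(P_0,P_1,\dots)$, let $Q_t(\mathbf P)$ be the mean of $\theta_t$ when each step $s$ uses $P_s$ in place of $P(\cdot,\theta_s)$. Put
$$\mathrm{err}_t=(t+1)^3\,b^{t/2}/\sqrt N.$$

**Lemma 3.** *(i) Suppose that each step $s$ uses an $\mathcal F_s$-measurable kernel $P_s$. For $y\ge1$, with probability at least $1-Ce^{-y^2}$, the realised sequence $\mathbf P$ satisfies, for all $t$,*
$$|\theta_t-Q_t(\mathbf P)|\le Cy\,\mathrm{err}_t,\qquad \Big|\mu_{t+1}-\sum_z\theta_t(z)P_t(z)\Big|\le Cy\,\mathrm{err}_{t+1}.\tag{3}$$

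*(ii) If all entries of $\mathbf P$ and $\mathbf P'$ are at least $p_{\min}/2$, then for each $z$,*
$$\Big(\sqrt{Q_t(\mathbf P)(z)}-\sqrt{Q_t(\mathbf P')(z)}\Big)^2\le C\sum_{s<t}b^{t-s}|P_s-P_s'|^2 .$$

Given $L$, call a path *$\varepsilon$-close* if $\sum_{t\le L}|\theta_t-\theta^*|^2\le\varepsilon^2$.

**Lemma 4.** *For every $K_0$ there is $p>0$ such that the following holds for large $N$. Suppose that, in some window, the path is $\varepsilon$-close with probability at least $1-p$. Let $g_t:\mathcal Z\to\mathbb T$ be deterministic, with $N\sum_t|g_t|^2\le K_0$. Then some $\varepsilon$-close path satisfies (3) with $P_t=P(\cdot,\theta_t)+g_t$ and with $y$ depending only on the model and $k$.*

### A.3 Single-Agent Lemmas

Here Assumption 4 is in force, and $n=|\mathcal X|$. For any $v$ and any zero-sum sequence $(\delta_t)$, the process (1) is a martingale under every calibrated policy. Its norm $Y_t=\|M_t\|_2$ satisfies
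$$Y_t^2=\sum_x\frac{v(x)^2}{\mu^*(x)}+\sum_{s<t}\|\psi[\delta_s]\|_2^2,\tag{4}$$
where the last norm is taken under $z\sim\theta^*$, $x'\sim P^*(z)$. Thus $Y_t$ is nondecreasing and does not depend on the policy. Also $|a_t^\sigma(M_t)|\le2Y_t$.

**Lemma 5.** *There is $c_0>0$ with the following property, for all $v\neq0$ and $(\delta_t)$. Let $w_t\in\mathbb V$ satisfy $w_t=0$ for $t<n$ and $|w_t|\le c_0Y_{t-n}$ for $t\ge n$. Then some calibrated $\sigma$ has $a_t^\sigma(M_t)=w_t$ for all $t$.*

For instance, let $\delta_t=v_t\otimes\pi^*$ until some time $t_0\ge n$, and let $\delta_t=v_t\otimes\pi^*+Gv_t$ from then on. Lemma 5, with $w_t=Gv_t/\kappa$ for $t\ge t_0$, shows that $\kappa^*<\infty$. If $\rho<1$, taking $t_0$ large shows that $\kappa^*=0$.

Given $v$, $(\delta_t)$ and $\sigma$, put $v_0=v$, $v_{t+1}=\dot F\delta_t$, and
$$\mathrm{res}_t=|\delta_t-v_t\otimes\pi^*-a_t^\sigma(M_t)|.$$

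**Lemma 6.** *For every $\kappa>1$ there is $\eta_0>0$ with the following property. Suppose that $\delta_t$ and $\mathrm{res}_t$ vanish for large $t$, and that for all $t$,*
$$|\delta_t|\le4Y_t,\qquad \sum_{s\le t}\mathrm{res}_s^2\le\eta_0^2Y_t^2.$$
*Then $v$ is $\kappa$-cancellable.*

### A.4 Proof of the Theorem

**Part (a).** By Lemma 1, no policy has value above $g^*+C/N$. Algorithm 1 and Lemmas 1 and 2 give a local policy with value at least $g^*-C/N$.

**Part (b).** Fix $\kappa\in(1,\kappa^*)$ and a vector $v$ that is not $\kappa$-cancellable. Scale it so that $Y_0=1$. We prove the following claim.

*There are $\varepsilon,p,C_1>0$ such that, for $L=\lceil C_1\log N\rceil$ and large $N$, in every window of every local policy the path fails to be $\varepsilon$-close with probability greater than $p$.*

By the claim and Assumption 2, each stretch of $L+1$ steps contributes at least $cp\varepsilon^2$ to $\sum_t\mathbb E\mathcal D(\theta_t)$. Lemma 1 and the centralised part of Lemma 2 then give (b).

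We use integers $T_1,T_2$, numbers $\zeta,\eta\in(0,1)$, and $K\ge1$. The parameters are chosen in the order
$$T_1,\ \zeta,\ C_1,\ \eta,\ T_2,\ K,\ \varepsilon,\ p.$$
Below, $C$ and the constants in $\mathcal O(\cdot)$ depend only on the model. Suppose that the claim fails in some window.

*Step 1: a calibrated policy.* Let $Q(\mathbf P)$ be the law of the path of a uniformly chosen agent up to time $L$. Its time-$t$ marginal is $Q_t(\mathbf P)$. Let $Q^*$ be this law when every kernel is $P^*$. The chain rule for relative entropy and Pinsker's inequality give
$$|Q(\mathbf P)-Q^*|\le C\Big(\sum_{s<L}|P_s-P^*|^2\Big)^{1/2}.\tag{5}$$
Lemma 4 with $g=0$ gives an $\varepsilon$-close path $\theta$, with kernels $P_t=P(\cdot,\theta_t)$. By (3) and (5), $|Q_t^*-\theta^*|\le C\varepsilon$ for $t\le L$ and large $N$.

We couple $(\tilde z_t)\sim Q^*$ with a calibrated process $(z_t)$. Couple $\tilde x_0$ maximally with $x_0\sim\mu^*$. At time $t$, draw $\tilde u_t$ according to $Q^*$ and put
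$$m_t(z)=\mathbb P(x_t=\tilde x_t,\ \tilde z_t=z)\le Q_t^*(z).$$
On the event in this formula, set $u_t=\tilde u_t$ with probability $\min\{1,\theta^*(z)/m_t(z)\}$. In all remaining cases, draw $u_t$ so as to complete the law of $z_t$ to $\theta^*$. This is possible because $x_t\sim\mu^*$. Then draw the next states from a maximal coupling of $P^*(z_t)$ and $P^*(\tilde z_t)$. We obtain
$$\mathbb P(z_{t+1}\ne\tilde z_{t+1})\le(1-p_{\min})\,\mathbb P(z_t\ne\tilde z_t)+C\varepsilon,$$
and hence
$$\mathbb P(z_t\ne\tilde z_t)\le C\varepsilon\qquad(t\le L).\tag{6}$$
Let $\sigma$ be the law of $(z_t)$, continued by $\pi^*$ after time $L$.

*Step 2: an approximate linear response.* Put $f_t=\mathbb E^\sigma[M_0e_{z_t}]$. This is a zero-sum vector with $|f_t|\le1$. Apply Lemma 4 with
$$g_t=KN^{-1/2}\,\dot P[f_t]\,\mathbf 1_{\{t<T_2\}},\qquad K_0=CK^2T_2.$$
This fixes $p$ and gives an $\varepsilon$-close path $\theta'$ with kernels $P_t'=P(\cdot,\theta_t')+g_t$. Define
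$$\delta_t=\frac{\sqrt N}{K}(\theta_t'-\theta_t)+f_t\mathbf 1_{\{t<T_2\}},$$
and define $M_t$ by (1). Taylor's formula gives
$$\frac{\sqrt N}K(P_t'-P_t)=\dot P[\delta_t]+\mathcal O\big(\varepsilon(|\delta_t|+1)\big).$$

For $q\in[0,1]$, put $\mathbf P^q=(1-q)\mathbf P+q\mathbf P'$. Differentiation of the path probabilities gives
$$Q_t(\mathbf P')-Q_t(\mathbf P)=\int_0^1\sum_{s<t}\mathbb E_{Q(\mathbf P^q)}\left[e_{z_t}\frac{(P_s'-P_s)(z_s)(x_{s+1})}{P_s^q(z_s)(x_{s+1})}\right]dq.$$
For large $N$, we have $\sum_{s<L}|P^q_s-P^*|^2\le C\varepsilon^2$. In the $s$-th term, replace the denominator by $P^*$, then $Q(\mathbf P^q)$ by $Q^*$, and then $Q^*$ by $\sigma$. The term involves only the times $s$, $s+1$ and $t$. By (5) and (6), each replacement therefore costs at most $C\varepsilon|P_s'-P_s|$. Together with (3), this yields, for $t\le L$,
$$\big|\delta_t-\mathbb E^\sigma[M_te_{z_t}]\big|\le C\varepsilon\sum_{s<t}(|\delta_s|+1)+\frac{C(t+1)^3}{K}+\mathbf 1_{\{t\ge T_2\}}.\tag{7}$$

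*Step 3: a block of slow growth.* Since $|\delta_t|\le2\sqrt N+1$, formula (4) gives $Y_L^2\le CLN$. For large $C_1$, there is thus a multiple $t_1$ of $T_1$, with $t_1+T_1\le L$, such that
$$Y_{t_1+T_1}^2\le(1+\zeta^2)Y_{t_1}^2.\tag{8}$$
Take the first one. Every earlier block multiplies $Y^2$ by more than $1+\zeta^2$, so
$$Y_t^2\ge(1+\zeta^2)^{(t-s)/T_1-3}\,Y_s^2\qquad(s\le t\le t_1+T_1).$$
In this range, $Y_t$ has an exponentially growing lower bound, and $\sum_{s\le t}Y_s\le\Lambda Y_t$. Both that bound and $\Lambda$ depend only on $T_1$ and $\zeta$.

Choose $T_2$ and $K$ so that each of the last two terms of (7) is at most $\eta Y_t/3$. Then choose $\varepsilon$ with $9C\varepsilon\Lambda\le\eta$. Since $Y_s\ge1$ and $|\mathbb E^\sigma[M_te_{z_t}]|\le Y_t$, induction on $t$ gives
$$|\delta_t|\le2Y_t,\qquad\big|\delta_t-\mathbb E^\sigma[M_te_{z_t}]\big|\le\eta Y_t\qquad(t\le t_1+T_1).$$

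We have $\mathbb E^\sigma[M_0e_{x_0}]=v$, and
$$\mathbb E^\sigma[M_{t+1}e_{x_{t+1}}]=\sum_z\mathbb E^\sigma[M_t\mathbf 1_{\{z_t=z\}}]P^*(z)+\sum_z\theta^*(z)\dot P[\delta_t](z).$$
The right side is within $\eta Y_t$ of $v_{t+1}$. Moreover,
$$\mathbb E^\sigma[M_te_{z_t}]=\mathbb E^\sigma[M_te_{x_t}]\otimes\pi^*+a_t^\sigma(M_t).$$
It follows that $\mathrm{res}_t\le2\eta Y_t$ and $|v_t|\le2Y_t$ for $t\le t_1+T_1$.

*Step 4: tapering.* Let $\tau_t=1$ for $t\le t_1$, and let $\tau_t=(1-(t-t_1)/T_1)_+$ afterwards. Put $\bar\delta_t=\tau_t\delta_t$, taken as zero when $\tau_t=0$. Let $\bar\sigma$ follow $\sigma$ until an independent random time and $\pi^*$ thereafter. Choose that time so that step $t$ still follows $\sigma$ with probability $\tau_t$. Bars denote the corresponding quantities.

The policy $\bar\sigma$ is calibrated, $a_t^{\bar\sigma}=\tau_ta_t^\sigma$, and $\bar v_t=\tau_{t-1}v_t$. The residual is unchanged for $t\le t_1$ and is zero for $t>t_1+T_1$. In between, (8) gives $\|\bar M_t-M_t\|_2\le\zeta Y_{t_1}$, so
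$$\overline{\mathrm{res}}_t\le2\eta Y_t+2Y_t/T_1+2\zeta Y_{t_1}.$$
Also $Y_t\le\sqrt2\,\bar Y_t$ for $t\le t_1+T_1$. Therefore $|\bar\delta_t|\le4\bar Y_t$, and for all $t$,
$$\sum_{s\le t}\overline{\mathrm{res}}_s^{\,2}\le C\big(T_1^{-1}+T_1\zeta^2+\Lambda\eta^2\big)\bar Y_t^2.$$
Choose $T_1$, then $\zeta$, then $\eta$, so that the coefficient is at most $\eta_0^2$. Lemma 6 shows that $v$ is $\kappa$-cancellable. This contradiction proves the claim. ∎

## Appendix B. Proof of Theorem 2

Under every calibrated policy, the variables $\xi_t=2x_t-1$ are independent fair signs. Write $v_t=d_t(e_1-e_0)$, and normalise $d_0=1$. Then $M_t=2\sum_{s\le t}d_s\xi_s$. Calibration makes $u_t$ fair and independent of $\xi_t$, so (2) becomes
$$d_{t+1}=\rho d_t+\kappa\beta\,\mathbb E\Big[(2u_t-1)\sum_{s<t}d_s\xi_s\Big].$$
Put $E_t=\mathbb E|\sum_{s<t}d_s\xi_s|$. The expectation above lies in $[-E_t,E_t]$. Every value in this interval is attained by letting $2u_t-1$ be a noisy copy of the sign of the sum or of its negative, with ties broken fairly. By convexity and symmetry, $\mathbb E|\sum_j c_j\xi_j|$ is nondecreasing in each $|c_j|$.

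Suppose that $\kappa\beta B(\lambda)\le\rho-\lambda$ for some $\lambda>1$. If $d_{s+1}\ge\lambda d_s$ for all $s<t$, then $E_t\le d_tB(\lambda)$, and so $d_{t+1}\ge\lambda d_t$. Thus $d_t$ never vanishes.

Suppose instead that $\kappa\beta B(\lambda)>\rho-\lambda$ for all $\lambda>1$. Choose the value $-E_t$ at each step. If this ever gives $d_{t+1}\le0$, an intermediate choice gives $d_{t+1}=0$. Otherwise all the ratios
$$\lambda_t=d_{t+1}/d_t=\rho-\kappa\beta E_t/d_t$$
are positive. They are nonincreasing: if $\lambda_0\ge\dots\ge\lambda_t$, then $d_{t+1-j}/d_{t+1}\ge d_{t-j}/d_t$ for $1\le j\le t$, whence $E_{t+1}/d_{t+1}\ge E_t/d_t$.

Let $\lambda$ be their limit. If $\lambda>1$, dominated convergence gives $\lambda=\rho-\kappa\beta B(\lambda)$, which is excluded. If $\lambda\le1$, then $\liminf_td_{t-j}/d_t\ge1$ for each $j$. This forces $E_t/d_t\to\infty$ and contradicts $\lambda_t>0$. The formula for $\kappa^*$ follows.

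Finally, $B(\lambda)\ge1/\lambda$. Equality holds for $\lambda\ge2$, because the first term then dominates the rest of the series. For $\rho\ge4$, the supremum is therefore attained at $\lambda=\rho/2$. ∎

## Appendix C. Proof of Theorem 3

Part (a) follows from Lemmas 1 and 2, applied to $\pi^*$ with a length $T$ such that $\|A^T\|\le1/4$.

Below, $b=k+1$ and $\alpha_t=\alpha(\theta_t)$. Since $\pi^*$ is deterministic, $\theta_t-\mu_t\otimes\pi^*$ is a linear function of $\alpha_t$.

### C.1 The Upper Bound in (b)

Let $D=\lceil\log_bN\rceil$. At time $t$, let agent $i$ hear the agents $i+jb^{\,t\bmod D}$ modulo $N$, for $1\le j\le k$. This is a standard all-to-all schedule (Bruck et al., 1997). Any $D$ consecutive steps use every base-$b$ digit position, so all agents know $\mu_{t-D}$ at time $t$.

Use epochs of $N$ steps. By Hoeffding's inequality, all sampling errors of an epoch are at most $\eta_N=\log N/\sqrt N$, except with probability $\mathcal O(N^{-10})$. We work on this event.

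An epoch starts with $\mathcal O(\log N)$ steps of $\pi^\circ$, followed by the sequence in Assumption 3. A fixed iterate of $F_{\pi^\circ}$ halves the distance to $\mu^\circ$ (Appendix D), so the population ends within $C\eta_N$ of $\mu^*$. Call this time $0$.

At times $t=0,H,2H,\dots$, all agents compute the same prediction $\hat\mu_t$. They run the mean-field dynamics under the rules already used, starting from $\mu_{t-D}$, or from $\mu^*$ at time $0$ if $t<D$. They then play the $H$ rules of Assumption 5 for $\hat\mu_t$, or $\pi^*$ if those are undefined.

Fix $\lambda\in(\rho,\sqrt b)$. In a suitable norm, $F_\pi$ is $\lambda$-Lipschitz on a fixed ball about $\mu^*$, for all $\pi$ near $\pi^*$. Put $\epsilon_N=\lambda^D\eta_N=o(1)$. Suppose that, up to a planning time $t$, the population has stayed in the ball of half that radius and the rules have stayed near $\pi^*$.

Each predicted step multiplies the prediction error by at most $\lambda$ and adds at most $C\eta_N$. The errors at times $t-H$ and $t$ are thus at most $C\epsilon_N$. The previous plan takes $\hat\mu_{t-H}$ exactly to $\mu^*$, so $|\mu_t-\mu^*|\le C\epsilon_N$. This also holds at $t=0$. Hence the next $H$ rules and distributions are within $C\epsilon_N$ of $\pi^*$ and $\theta^*$. The constant does not depend on $t$, so the induction closes.

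The value is therefore at least $g^*-C\lambda^D\log N/\sqrt N$. Lemma 1 and the limit $\lambda\downarrow\rho$ give the upper bound in (b). With $D=0$, the same argument works for every $\rho$ and shows that
$$\text{the centralised optimum is at least } g^*-C\log N/\sqrt N.\tag{9}$$

### C.2 Part (c)

Choose $\sqrt b<\lambda_1<\lambda<\lambda_2<\rho$ so that every eigenvalue of $A$ has modulus $\rho$ or modulus less than $\lambda_1$. Split $\mathbb T=E^+\oplus E^-$ accordingly. Choose norms of the two components with
$$|Ad|_+\ge\lambda_2|d|_+,\qquad|Ad|_-\le\lambda_1|d|_-.$$
Let $L=1+\lceil\log N/(2\log\lambda)\rceil$. By (9) and Lemma 1, it suffices to prove the claim of Appendix A.4 for this $L$ and for $k$-local policies.

Suppose that it fails. Take $v\in E^+$ with $|v|_+=1$. Apply Lemma 4 once with $g=0$, and once with $g_0(z)=Kv/\sqrt N$ for all $z$ and $g_t=0$ for $t\ge1$. For the resulting paths $\theta$ and $\theta'$, put
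$$p_t=\sqrt N|\mu_t'-\mu_t|_+,\qquad q_t=\sqrt N|\mu_t'-\mu_t|_-,\qquad S_t=\sqrt N\sum_{s<t}\lambda_1^{t-1-s}|P_s'-P_s|.$$

For $t\le L$, we have $\mathrm{err}_t\le C\lambda_1^t/\sqrt N=o(1)$. Outside the support of $\theta^*$, the entries of $Q_t(\mathbf P)$ and $Q_t(\mathbf P')$ are thus at most $2\varepsilon$. Lemma 3 gives
$$\sqrt N|\alpha_t'-\alpha_t|\le C\sqrt\varepsilon\,S_t+C\lambda_1^t.$$
Put $E_t=C\sqrt\varepsilon(p_t+q_t+S_t)+C\lambda_1^t$. Taylor's formula and (3) give, for $1\le t<L$,
$$p_{t+1}\ge\lambda_2p_t-E_t,\qquad q_{t+1}\le\lambda_1q_t+E_t,\qquad S_{t+1}\le\lambda_1S_t+C(p_t+q_t)+E_t.$$
They also give $p_1\ge K-C$, $q_1\le C$ and $S_1\le C(K+1)$.

Let $V_t=p_t-\vartheta q_t-\vartheta^2S_t$. Choose $\vartheta$ small, and then $\varepsilon$ small. Then $V_1\ge K/2-C$ and $V_{t+1}\ge\lambda V_t-C\lambda_1^t$. Hence
$$p_L\ge V_L\ge\lambda^{L-1}(K/2-C).$$
Since $\lambda^{L-1}\ge\sqrt N$ and $p_L\le C\sqrt N$, this is impossible for large $K$.

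### C.3 The Lower Bound in (b)

Fix $\lambda>\sqrt b$ and $\eta\in(0,1)$. Constants may now depend on them. Put
$$L=\Big\lfloor\frac{(1-\eta)\log N}{2\log\lambda}\Big\rfloor,\qquad\omega_t=\frac{\lambda^t\log N}{\sqrt N}.$$
Then $\omega_L\le N^{-\eta/3}$ for large $N$. Suppose that in some window $\mathbb E|\theta_t-\theta^*|\le\varepsilon$ for all $t\le L$, where $N^{-1/2}\le\varepsilon\le1/\log N$. We show that
$$\varepsilon\ge c\rho^L/(\sqrt N\log N).\tag{10}$$

*Step 1: fluctuations.* Let $\Omega$ be the event (3) with $y=\log N$. It has probability at least $1-N^{-10}$, and on it the errors in (3) are $\mathcal O(\omega_t)$. Write $\operatorname{diam}$ for the diameter of the range of a variable on $\Omega$. We show by induction that $\operatorname{diam}\theta_t\le K\omega_t$ for a constant $K$. The case $t=0$ follows from (3).

Assume the bound at all earlier times. By Lemma 3(ii), $\sqrt{Q_t(\mathbf P)(z)}$ has diameter at most $CK\omega_t$. At some point of $\Omega$ we have $|\theta_t-\theta^*|\le2\varepsilon$. So for $z$ outside the support of $\theta^*$, this square root is $o(1)$ on all of $\Omega$. Therefore
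$$\operatorname{diam}\alpha_t\le(C+o(1)K)\,\omega_t.$$
Likewise $|\theta_{t-1}-\theta^*|=o(1)$ on $\Omega$. In a norm with $\|A\|\le\lambda'<\lambda$, we obtain
$$\operatorname{diam}\mu_t\le(\lambda'+o(1))\operatorname{diam}\mu_{t-1}+C\operatorname{diam}\alpha_{t-1}+C\omega_t.$$
For large $N$, these two inequalities bound both diameters by $C\omega_t$, with $C$ independent of $K$. This closes the induction. In particular, $|\theta_t-\mathbb E\theta_t|\le C\omega_t$ on $\Omega$.

*Step 2: corrections are almost uncorrelated with the initial noise.* Let $\ell$ be a nonzero complex linear functional on $\mathbb T$ with $\ell A=\lambda_0\ell$ and $|\lambda_0|=\rho$. Let $Z$ be the complex conjugate of $\sqrt N\,\ell(\mu_0-\mathbb E\mu_0)$. It is $N^{-1/2}$ times a sum of independent, bounded, centred terms. Positivity of $P$ gives $\mathbb E|Z|^2\ge c$. Hoeffding's inequality gives $|Z|\le\log N$ outside an event of probability $N^{-10}$. We claim that
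$$|\mathbb E[Z\alpha_t]|\le C\varepsilon\,\omega_t\log^3N.\tag{11}$$

Fix $z$ outside the support of $\theta^*$. Let $f_s^i$ be the conditional probability of $z_t^i=z$ given $\mathcal F_s$, when each step $l\ge s$ uses the kernel $P(\cdot,\mathbb E\theta_l)$. Let $f_s$ be the average of $f_s^i$ over $i$. Then $f_t=\theta_t(z)$.

Given $\mathcal F_s$, the variable $f_{s+1}^i$ depends on at most $b^{t-s}$ of the next states (Appendix E). Its mean is $\mathbb E[f_{s+1}^i|\mathcal F_s]$ under the kernel $P(\cdot,\theta_s)$, and $f_s^i$ under the kernel $P(\cdot,\mathbb E\theta_s)$.

Suppose that $|\theta_s-\mathbb E\theta_s|\le C\omega_s$. The log-likelihood ratio of those next states is a sum of at most $b^{t-s}$ independent terms. Each has size $\mathcal O(\omega_s)$ and mean $\mathcal O(\omega_s^2)$ under either kernel. Since $b^{(t-s)/2}\omega_s\le\omega_t$, the sum is $\mathcal O(\omega_t\log N)$ outside a set of probability $N^{-10}$ under both kernels. Consequently,
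$$\mathbb E\big|\mathbb E[f_{s+1}|\mathcal F_s]-f_s\big|\le C\omega_t\log N\;\mathbb Ef_{s+1}+CN^{-10}.$$
Backward induction from $\mathbb Ef_t\le\varepsilon$ gives $\mathbb Ef_s\le2\varepsilon$ for all $s$. As $Z$ is $\mathcal F_0$-measurable, summing over $s$ gives
$$|\mathbb E[Z(f_t-f_0)]|\le C\varepsilon\,\omega_t\log^3N.$$

Finally, $f_0^i$ is independent of all but at most $b^t$ terms of $Z$. Those terms contribute at most $b^{t/2}\log N/\sqrt N\le\omega_t$ to $Z$, outside an event of probability $N^{-10}$. Thus $|\mathbb E[Zf_0]|\le C\varepsilon\omega_t$, and (11) follows.

*Step 3: the covariance grows.* Put $c_t=\mathbb E[Z\,\ell(\mu_t-\mu^*)]$. Then $c_0\ge c/\sqrt N$ and $|c_L|\le C\varepsilon\log N$. Use $\mathbb E[\mu_{t+1}|\mathcal F_t]=F(\theta_t)$ and the expansion
$$F(\theta_t)-F(\mathbb E\theta_t)=\dot F(\theta_t-\mathbb E\theta_t)+\mathcal O\big((\varepsilon+|\theta_t-\mathbb E\theta_t|)\,|\theta_t-\mathbb E\theta_t|\big).$$
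Step 1, (11) and the bound $\mathbb E|\theta_t-\mathbb E\theta_t|\le2\varepsilon$ give
$$|c_{t+1}-\lambda_0c_t|\le C\varepsilon\,\omega_t\log^3N.$$
Since $\rho<\lambda$, it follows that $|c_L|\ge c\rho^L/\sqrt N-C\varepsilon\omega_L\log^3N$. This proves (10).

*Step 4: regret.* For large $N$, the right side of (10) lies between $N^{-1/2}$ and $1/\log N$. Hence, in every window, $\max_{t\le L}\mathbb E|\theta_t-\theta^*|$ is at least this right side. The time average of $\mathbb E|\theta_t-\theta^*|$ is therefore at least $c\rho^L/(\sqrt N\log^2N)$.

Let $V(d)$ be the norm of the unstable component of $d$ minus the norm of its stable component. As $A$ has no eigenvalue of modulus $1$, these norms can be chosen so that $V(Ad)-V(d)\ge c|d|$. By Assumption 2,
$$F(\theta_t)-\mu^*=A(\mu_t-\mu^*)+\mathcal O(\mathcal D(\theta_t)).$$
Therefore
$$c\,\mathbb E|\theta_t-\theta^*|\le\mathbb EV(\mu_{t+1}-\mu^*)-\mathbb EV(\mu_t-\mu^*)+C\,\mathbb E\mathcal D(\theta_t)+C/\sqrt N.$$
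Averaging over time and using Lemma 1 and (9), we get $\Delta_k(N)\ge c\rho^L/(\sqrt N\log^2N)$. Letting $\eta\downarrow0$ and $\lambda\downarrow\sqrt b$ gives the stated exponent. ∎

## Appendix D. Proofs of Lemmas 1 and 2

**Lemma 1.** Given the past, $\mu_{t+1}$ has mean $F(\theta_t)$ and variance $\mathcal O(1/N)$. Since $h$ is $C^2$,
$$\mathbb Eh(\mu_{t+1})=\mathbb Eh(F(\theta_t))+\mathcal O(1/N).$$
Insert this into the definition of $\mathcal D$ and sum over $t$. ∎

**Lemma 2.** Some iterate of $F_{\pi^\circ}$ at least halves the distance to $\mu^\circ$ everywhere. Near $\mu^\circ$ this follows from linear stability. Elsewhere it follows from global attraction and compactness. Step 1 of Algorithm 2 can thus be given a length that does not depend on $N$.

Within a block, the empirical law of the stored histories evolves by a Lipschitz map on a fixed finite-dimensional simplex, plus the sampling errors of the actions and transitions. Let $\Xi_j$ be the sum of the norms of these errors in block $j$. The population stays within $C\Xi_j$ of the mean-field trajectory with the same starting point. Hoeffding's inequality gives
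$$\mathbb E\Xi_j^2\le C/N,\qquad \mathbb P(\Xi_j>y)\le Ce^{-cNy^2}.$$
The same holds for step 1 of the algorithm.

Let $d_j$ be the distance from $\mu^*$ at the start of block $j$. Outside an event of probability $CNe^{-cN}$, we have throughout the epoch
$$d_j\le r_0,\qquad d_{j+1}\le d_j/2+C\Xi_j.$$
Hence $\sum_jd_j^2\le C+C\sum_j\Xi_j^2$.

A calibrated policy uses only pairs in the support of $\theta^*$. On that face of the simplex, $\theta^*$ is an interior minimiser of the $C^2$ function $\mathcal D$, so $\mathcal D(\theta)\le C|\theta-\theta^*|^2$. The expected sum of $\mathcal D$ over an epoch is therefore at most $C$. An epoch has at least $N$ steps, which proves the first statement.

For the second statement, use near $\mu^*$ the centralised rule $\pi$ defined by $\mu\otimes\pi=\mu\otimes\pi^*+G(\mu-\mu^*)$. Its Jacobian $A+\dot FG$ is nilpotent. The same argument applies with blocks of $|\mathcal X|$ steps. ∎

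## Appendix E. Proofs of Lemmas 3 and 4

We use two known inequalities.

- *Finner (1992).* Let $g_1,\dots,g_N\ge0$ be functions of independent variables, with each variable used by at most $m$ of them. Then $\mathbb E\prod_ig_i\le\prod_i(\mathbb Eg_i^m)^{1/m}$.
- *Dudley (Vershynin, 2018, Theorem 8.1.6).* Suppose that the increments of a process have sub-Gaussian norm at most $a\,d(\cdot,\cdot)$, for a metric $d$ of diameter at most $1$ with covering numbers $\mathcal N(s)$. With probability at least $1-2e^{-y^2}$, its oscillation is at most $Ca\big(y+\int_0^1\sqrt{\log\mathcal N(s)}\,ds\big)$.

**Lemma 3.** The *cone* of $(i,t)$ is the set of pairs $(j,s)$ whose state agent $i$ knows at time $t$. It contains the cone of each of its members. It has at most $b^{t-s}$ members at time $s$, and each $(j,s)$ lies in at most $b^{t-s}$ cones ending at time $t$. Under deterministic kernels, the states in a cone evolve without reference to the states outside it.

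(i) Fix $t$ and $z$. For a deterministic $\mathbf P'$, let $f_s^i(\mathbf P')$ be the probability of $z_t^i=z$ given $\mathcal F_s$, when the steps from $s$ onward use $\mathbf P'$. Let $f_s$ be its average over $i$. Put
$$W_s(\mathbf P')=f_s(\mathbf P')-\mathbb E[f_s(\mathbf P')\,|\,\mathcal F_{s-1}],$$
with $\mathcal F_{-1}$ trivial. At the realised sequence $\mathbf P$, the subtracted term equals $f_{s-1}(\mathbf P)$, or $Q_t(\mathbf P)(z)$ when $s=0$. Therefore
$$\theta_t(z)-Q_t(\mathbf P)(z)=\sum_{s=0}^tW_s(\mathbf P).$$

A cone contains at most $tb^t$ transitions, so
$$|f_s^i(\mathbf P')-f_s^i(\mathbf P'')|\le d(\mathbf P',\mathbf P''):=\min\Big\{1,\ tb^t\max_{l<t}|P_l'-P_l''|\Big\}.$$
Condition on $\mathcal F_{s-1}$. Finner's inequality and Hoeffding's lemma show that $W_s$ has increments of sub-Gaussian norm at most $C\sqrt{b^t/N}\,d$. They also show that each value of $W_s$ has sub-Gaussian norm at most $C\sqrt{b^t/N}$. The covering numbers satisfy $\log\mathcal N(q)\le Ct(t+\log(1/q))$. By Dudley's inequality,
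$$\sup_{\mathbf P'}|W_s(\mathbf P')|\le Cy(t+1)\sqrt{b^t/N}$$
with probability at least $1-Ce^{-y^2(t+1)^2}$. A union bound over $z$, $s$ and $t$ proves the first inequality in (3). The second follows because the state marginal of $Q_{t+1}(\mathbf P)$ is $\sum_zQ_t(\mathbf P)(z)P_t(z)$.

(ii) By the chain rule, the relative entropy between the two laws of the states in a cone is at most $C\sum_{s<t}b^{t-s}|P_s-P_s'|^2$. This bounds the squared Hellinger distance. It therefore bounds $(\sqrt{p_i}-\sqrt{p_i'})^2$, where $p_i$ and $p_i'$ are the two probabilities of $z_t^i=z$. The triangle inequality in $\ell_2$ passes the bound to the averages over $i$. ∎

**Lemma 4.** Run the same policy with the kernels $P(\cdot,\theta_t)+g_t$, which are positive for large $N$. The density of this process with respect to the original one has second moment at most
$$\prod_t(1+C|g_t|^2)^N\le e^{CK_0}.$$
Take $p=e^{-CK_0}/4$. By the Cauchy–Schwarz inequality, the new path is $\varepsilon$-close with probability at least $1/2$. By Lemma 3(i), it satisfies (3) with probability at least $3/4$ for a fixed $y$. Some path has both properties. ∎

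## Appendix F. Proof of Lemma 5

Consider a calibrated policy that plays $\pi^*$ at the steps $t-n,\dots,t-1$. We first show that, for every $x$,
$$\min_{m\in\mathbb R}\mathbb E\big[|M_t-m|\ \big|\ x_t=x\big]\ge cY_{t-n}.\tag{12}$$

Write $M_{t-n}=g_0(x_{t-n})+W$, where $\mathbb E[W|x_{t-n}]=0$ and $g_0$ has $\mu^*$-mean zero. Given $x_{t-n}$, the variable $W$ is independent of the path from $x_{t-n}$ to $x_t$. Conditioning on that path gives two lower bounds for the left side of (12).

First, a centred variable $W$ satisfies $\mathbb E|W+m|\ge\frac12\mathbb E|W|$ for every $m$. Since $P^*$ is positive, the left side of (12) is at least $c\,\mathbb E|W|$.

Second, by Jensen's inequality, it is at least
$$\min_m\mathbb E\Big[\Big|g_0(x_0)+\sum_{j<n}\psi_j(z_j,x_{j+1})-m\Big|\ \Big|\ x_n=x\Big],\tag{13}$$
where time has been shifted and $\psi_j=\psi[\delta_{t-n+j}]$. Expression (13) is a seminorm on the finite-dimensional space of tuples $(g_0,\psi_0,\dots,\psi_{n-1})$ in which $g_0$ is centred and each $\psi_j(z,\cdot)$ is centred under $P^*(z)$.

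Suppose that (13) vanishes. All transitions have positive probability, so for $j\le n-1$ the partial sum up to time $j$ is a function $g_j(x_j)$. Thus $\psi_j(z,x')=g_{j+1}(x')-g_j(x)$ for $j\le n-2$. Centring gives
$$g_j(x)=\sum_{x'}P^*(x,u)(x')\,g_{j+1}(x')\qquad\text{for all }(x,u)\in\operatorname{supp}\theta^*.$$
It follows that $\langle g_j,v_j\rangle$ is constant along every trajectory of the second system in Assumption 4. Steering $v_0$ to $v_{n-1}=0$ shows that $g_0$ is orthogonal to $\mathbb T$. Since $g_0$ is centred, $g_0=0$. By finite dimensionality, (13) is therefore always at least $c|g_0|$.

Together, the two bounds show that the left side of (12) is at least $c\,\mathbb E|M_{t-n}|$. Each increment of $M$ is bounded by a constant times its $L^2$ norm, so Azuma's inequality gives $\|M_s\|_4\le CY_s$. Hölder's inequality then gives $\mathbb E|M_s|\ge Y_s^3/\|M_s\|_4^2\ge cY_s$. This proves (12).

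Now let $\chi_0$ be the sign of $M_t-\mathbb E[M_t|x_t]$, and let $\chi=\chi_0-\mathbb E[\chi_0|x_t]$. Then $|\chi|\le2$, and $\mathbb E[\chi M_t|x_t]\ge cY_{t-n}$ by (12). At time $t$, in state $x$, play $u$ with probability
$$\pi^*(u|x)+\frac{(n+1)\,\chi\,w_t(x,u)}{\mu^*(x)\,\mathbb E[\chi M_t\,|\,x_t=x]}.$$
For small $c_0$ this is a probability distribution. It preserves calibration because $\mathbb E[\chi|x_t]=0$, and its response is $(n+1)w_t$.

For each residue modulo $n+1$, use this rule at the times $t\ge n$ with that residue, and use $\pi^*$ at all other times. The uniform mixture of these $n+1$ policies has response $w_t$ at every time. ∎

## Appendix G. Proof of Lemma 6

We may assume $v\ne0$. Define a second sequence, marked by hats, by $\hat v_0=v$ and
$$\hat\delta_t=\hat v_t\otimes\pi^*+a_t^\sigma(\hat M_t)+w_t,\qquad\hat v_{t+1}=\dot F\hat\delta_t.$$
Here, with $y_t=\hat v_t-v_t$,
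$$w_t=0\quad(t<n),\qquad w_t=a_t^\sigma(M_t-\hat M_t)+Gy_t\quad(t\ge n).$$

Put $d_t=|\hat\delta_t-\delta_t|$. For all $t$,
$$|y_{t+1}|\le Cd_t,\qquad\|\hat M_t-M_t\|_2^2\le C\sum_{s<t}d_s^2.$$
For $t<n$, this gives $d_t\le\mathrm{res}_t+C\sum_{s<t}d_s$. For $t\ge n$, the vector $\hat\delta_t-\delta_t$ differs from $y_t\otimes\pi^*+Gy_t$ by a vector of norm $\mathrm{res}_t$. Hence
$$y_{t+1}=(A+\dot FG)y_t+\mathcal O(\mathrm{res}_t).$$
Since $A+\dot FG$ is nilpotent, we obtain
$$\sum_{s\le t}d_s^2\le C\sum_{s\le t}\mathrm{res}_s^2\le C\eta_0^2Y_t^2,$$
and $y_t=0$ for large $t$. As $v_t$ also vanishes for large $t$, we have $\hat v_T=0$ for some $T$.

The same bounds give $|w_t|+|\hat Y_t-Y_t|\le C\eta_0Y_t$. The hypothesis $|\delta_t|\le4Y_t$ and (4) give $Y_t\le CY_{t-n}$. For small $\eta_0$, it follows that
$$|w_t|\le(\kappa-1)\,c_0\,\hat Y_{t-n}\qquad(t\ge n).$$
Lemma 5, applied to $\hat M$, provides a calibrated $\sigma'$ with $a_t^{\sigma'}(\hat M_t)=w_t/(\kappa-1)$.

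Let $\hat\sigma$ be the mixture of $\sigma$ and $\sigma'$ with weights $1/\kappa$ and $1-1/\kappa$. Then
$$\kappa\,a_t^{\hat\sigma}(\hat M_t)=a_t^\sigma(\hat M_t)+w_t.$$
So $(\hat v_t,\hat\delta_t)$ solves (2) for $\hat\sigma$ and reaches $\hat v_T=0$. ∎
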